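# Separating Strong from Weak Regret and Violation in Constrained Tree-Form Problems with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online learning, *strong* regret and violation forbid cancellations between episodes, while their *weak* counterparts allow them. Existing results suggest that the strong notions are statistically no harder. This work shows that they can be polynomially harder when the agent lacks perfect recall and must deploy behavioral policies.

The setting is a known tree with $n$ signal–action pairs, whose unknown mean rewards and costs depend on the pair. Its effective size is a coverage constant $C\le n$. For trees with $O(\log n)$ depth and $O(\log n)$ policy parameters, and a fixed number of constraints, weak regret and violation $\widetilde O(\sqrt{CT})$ are attainable in $T$ episodes. For $C\ge128$, the worst-case minimax value of the larger of the two strong metrics over such trees is instead

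$$\widetilde\Theta\Big(\min\big\{T,\;C^{2/5}T^{3/5},\;(Cn)^{1/4}\sqrt T\big\}\Big).$$

The tree in the lower bound depends on $C$, $n$ and $T$. The bound holds with a single constraint, known rewards and a known strictly safe policy. The matching algorithms need no strict feasibility, but are not computationally efficient.

**Keywords:** Online Learning, Constrained Optimization, Imperfect Recall, Lower Bounds

# 1 | Introduction

An agent operating under safety constraints should not be able to offset an unsafe episode with an overly cautious one. Strong regret and strong violation express this requirement by summing only the positive parts of the per-episode losses.

Pocelli [15] studies these metrics in Constrained Tree-Form Sequential Decision Making (CTFSDM) problems. Hidden states emit signals from a set $X$, several states may emit the same signal, and a policy maps the current signal to a distribution over actions in $A$. The guarantees stated there scale as $\sqrt{|X||A|T}$. Their analysis uses the sequence form, and hence perfect recall, although the interaction protocol itself does not require the agent to remember anything.

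When signals are shared between branches, an episode played with one policy is informative about many others, so $|X||A|$ can greatly overstate the difficulty of the problem. This raises the question of how far the dependence on $|X||A|$ can be reduced.

The answer depends on the metric. On known trees with few policy parameters, $|X||A|$ can be replaced by a coverage constant $C$ for the weak metrics. For the strong metrics, if the rate $\sqrt T$ is to be kept, it can be replaced by the geometric mean $\sqrt{C|X||A|}$ and in general by nothing smaller. Removing it altogether raises the exponent of $T$ to exactly $3/5$.

The exponent has a simple origin. An agent that does not know the optimal reward cannot afford to spend long below it, and so must scan the reward levels from the top. With $M$ levels, each receives $T/M$ episodes. Costs are then resolved to accuracy $\sqrt{MC/T}$, for a violation of $\sqrt{MCT}$. The last level undershoots the optimum by $1/M$, for a regret of $T/M^2$. The two terms balance at $C^{2/5}T^{3/5}$. The main contribution is a tree on which no algorithm does better than this scan.

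The work is organized as follows:

- Chapter 2 defines the setting and the coverage constant.
- Chapter 3 discusses earlier results and the origin of the techniques.
- Chapter 4 presents the hard tree, the algorithms, their guarantees and the proofs.
- Chapter 5 draws conclusions and lists open directions.

# 2 | Preliminaries

## 2.1. Setting

An episode is a path of $H$ steps in a finite tree of hidden states with possibly random transitions. At step $h$, the current state emits a signal $x_h\in X$. The agent plays $a_h\sim\pi(\cdot\mid x_h)$ from a finite set $A_{x_h}$, independently of its earlier draws, and observes a reward and $m\ge1$ costs in $[0,1]$. Such a $\pi$ is called a *(behavioral) policy*. Let

$$Z:=\{(x,a):x\in X,\ a\in A_x\},\qquad n:=|Z|,\qquad d:=\sum_{x\in X}(|A_x|-1)\ge1 .$$

Thus $d$ is the number of free parameters of a policy.

As in [15, Section 5.2], rewards and costs are indexed by signal–action pairs. Precisely, there are unknown vectors $r,g_1,\dots,g_m\in[0,1]^Z$ which give, under every policy, the conditional means of the feedback at step $h$ given $(x_h,a_h)$. The noise may be correlated within an episode, and is drawn afresh in each episode. Define

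$$P_\pi(z):=\frac1H\sum_{h=1}^H\mathbb P_\pi\big((x_h,a_h)=z\big),\qquad \mathcal K:=\operatorname{conv}\{P_\pi:\pi\text{ a policy}\}.$$

The expected total reward of $\pi$ is $H\langle P_\pi,r\rangle$. Given thresholds $\alpha\in[0,H]^m$, a policy is *safe* if $H\langle P_\pi,g_i\rangle\le\alpha_i$ for every $i$. A safe policy is assumed to exist, and $v^*$ denotes the largest value of $\langle P_\pi,r\rangle$ among safe policies. The Slater margin is $\rho:=\max_\pi\min_i(\alpha_i-H\langle P_\pi,g_i\rangle)$.

Throughout, the *tree* comprises its transitions and emissions and is known to the learner. This strengthens the lower bounds and is a restriction on the upper bounds.

## 2.2. Performance metrics

Before episode $t$, the learner selects a policy $\pi_t$, possibly at random, using all previous observations.

**Definition 1.** ***Strong and weak metrics [8]***: *the strong regret and the strong violation are*

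$$R_T:=H\sum_{t=1}^T\big[v^*-\langle P_{\pi_t},r\rangle\big]^+,\qquad V_T:=\max_i\sum_{t=1}^T\big[H\langle P_{\pi_t},g_i\rangle-\alpha_i\big]^+ .$$

*The weak regret and the weak violation are the same sums without the positive parts.*

All four quantities are evaluated at the policies actually deployed. With perfect recall, the set $\{P_\pi\}$ is convex, so a lottery over policies is equivalent to a single policy. Without it, carrying out a lottery within an episode would require the agent to remember the outcome. This is the usual reason for restricting attention to behavioral policies [17].

## 2.3. Coverage

**Definition 2.** ***Coverage constant***: *the coverage constant of a tree is the smallest $C$ such that every finite nonempty $\mathcal Q\subseteq\mathcal K$ admits $\mu\in\operatorname{conv}\mathcal Q$ with*

$$\sum_{z\in Z}\frac{P(z)^2}{\mu(z)}\le C\qquad\text{for all }P\in\mathcal Q .$$

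Here and below, $0/0=0$. In words, any set of candidates can be evaluated by playing only members of that set, with importance weights of second moment at most $C$. The Cauchy–Schwarz inequality gives $C\ge1$. Averaging one maximizer of $P(z)$ for each $z$ gives $C\le n$.

# 3 | Related works

## 3.1. Strong regret and violation

Efroni et al. [8] obtained $\widetilde O(\sqrt T)$ strong guarantees in constrained MDPs through linear programming. Müller et al. [13] gave a sublinear primal-dual guarantee, which Stradi et al. [16] improved to $\widetilde O(\sqrt T)$. Zhou [18] attains this rate in linear constrained MDPs without strict feasibility. For trees, Bernasconi et al. [6] use linear programs, and Pocelli [15] adapts the scheme of [16]. In all of these analyses, the attainable occupancies form a convex set.

The related lower bounds concern safety in every episode [6, 19], or a logarithmic factor that is present even when cancellations are allowed [1]. Fiegel et al. [10] separate last-iterate from average convergence in zero-sum games, where the obstacle is that the players are uncoupled. To the best of the author's knowledge, no polynomial separation between the minimax strong and weak rates of a stochastic constrained problem was previously known.

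## 3.2. Sharing information between policies

Learning from outcomes whose distribution under each policy is known is called *mediator feedback*. Without constraints, McMahan and Streeter [12] bound the regret through $\sum_z\max_\pi P_\pi(z)$. A related quantity appears in the work of Peshkin and Mukherjee [14] on policy evaluation. Eldowa et al. [9] sharpen the regret bound with a chi-squared capacity. Definition 2 is a hereditary variant of such notions, also close to the coverability of [2].

Several tools are borrowed:

- Elimination with a low-variance design follows Dudík et al. [7].
- Separate samples for each accuracy level follow Auer [4].
- The inexact secant method and its iteration count are due to Aravkin et al. [3].
- The change of measure is a stopped version of the one in [5].
- Asking a forgetful player to repeat a choice is a familiar consistency check; see, for instance, [11].

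# 4 | The Price of Strong Guarantees

## 4.1. The hard tree

Fix $J=2^b\ge16$ and $\beta\in[2/J,1/8]$. Binary words of length $b$ are identified with $1,\dots,J$. The tree $\mathcal T(J,\beta)$ has depth $H=4b$.

During the first $2b$ steps, the signal is the step number and there are two actions. The agent thereby writes two words, whose outcome is determined as follows:

- If the words differ, the outcome is *crash*.
- If both equal $J$, the outcome is *stop*.
- If both equal $j<J$, then with probability $\beta$ the outcome is the *probe* $z_j$. Otherwise, $i$ is drawn uniformly from $\{1,\dots,J\}$, and the outcome is the probe $z_i$ if $i<j$, and *goal* if $i\ge j$.

The outcome is emitted as the signal of each of the last $2b$ steps, where only one action is available. Hence $d=2b$, and the tree has $J+4b+2$ signal–action pairs. No signal at which a choice is made occurs twice in an episode.

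Given $T$, set

$$\Delta:=\frac1{20}\min\Big\{1,\sqrt{J/(\beta T)}\Big\},\qquad\varepsilon:=\beta\Delta .$$

For $1\le k\le J/4$, the instance $\mathcal I_k$ has one constraint, with threshold $\alpha=\frac H2(\frac12-\varepsilon)$. The first $2b$ steps give no reward and no cost. Each of the last $2b$ steps gives the reward in the table and a Bernoulli cost, which is drawn once per episode and repeated.

| outcome | goal | $z_i$, $i\ne k$ | $z_k$ | stop | crash |
|---|---|---|---|---|---|
| reward | $1$ | $0$ | $0$ | $0$ | $0$ |
| mean cost | $1/2$ | $1/2$ | $1/2-\Delta$ | $0$ | $1$ |

Only $k$ is unknown. Writing $J$ twice has zero cost, so it is a known safe policy with margin $\alpha\ge H/5$.

The essential feature is that information flows in one direction. Word $j$ samples the probes of all words with higher reward, and none of the probes of words with lower reward.

## 4.2. Main components of the algorithms

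### 4.2.1. Deficits and finite classes

For a reward level $v$ and $P\in\mathcal K$, the *deficit* is

$$D_v(P):=\max\Big\{v-\langle P,r\rangle,\ \max_i\big(\langle P,g_i\rangle-\alpha_i/H\big)\Big\}.$$

An episode played with $P$ adds at most $H[D_v(P)]^+$ to the violation. It adds at most $H[D_v(P)]^++H[v^*-v]^+$ to the regret.

Let $\mathcal N$ consist of the $P_\pi$ for which all action probabilities are multiples of $1/(HnT)$. Then $|\mathcal N|\le(HnT+1)^d$. Rounding a policy changes each action distribution by at most $1/(HT)$ in total variation. By coupling the trajectories, it changes each of the $m+1$ values $\langle P_\pi,r\rangle,\langle P_\pi,g_i\rangle$ by at most $1/T$.

Let $\mathcal M$ consist of the mixtures of $m+2$ members of $\mathcal N$ whose weights are multiples of $1/((m+2)T)$. By Carathéodory's theorem in $\mathbb R^{m+1}$, the values of any $P\in\mathcal K$ are matched within $2/T$ by a member of $\mathcal M$. A mixture is played by drawing one of its policies.

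An algorithm working on the class $\mathcal C\in\{\mathcal N,\mathcal M\}$ with confidence $\delta$ uses

$$L:=\big\lceil8\ln\big(4T^2(m+1)|\mathcal C|/\delta\big)\big\rceil .$$

The notation $\widetilde O$ hides powers of $\ln(2HnmT/\delta)$. Thus $L=\widetilde O(d)$ for $\mathcal N$, and $L=\widetilde O(md)$ for $\mathcal M$.

### 4.2.2. Estimators

From each episode, only one uniformly chosen step is retained. This gives a *sample* $(z,Y)$, in which $z$ has the law $P$ that was played and $\mathbb E[Y\mid z]=(r(z),g_1(z),\dots,g_m(z))$.

The routine $\mathrm{Evaluate}(\mathcal Q,p)$, for an integer $p\ge1$, takes $\mu$ from Definition 2. It plays $L$ groups of $\lceil4C4^p\rceil$ episodes, drawing a member of $\mathcal Q$ for each episode according to the weights of $\mu$. For each $P\in\mathcal Q$, it averages $P(z)Y/\mu(z)$ within each group and takes the coordinatewise median of the averages. The deficit computed from estimated values is denoted by $\widehat D_v$.

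## 4.3. The algorithms

Each algorithm halts after $T$ episodes. To *commit* to $P$ means to play it in all remaining episodes. The first algorithm is the scan described in the Introduction.

---

**Algorithm 4.1** Level scan

**Input:** integers $M,\ell\ge1$.

$\mathrm{Test}(v)$: set $\mathcal Q\leftarrow\mathcal N$. For $p=1,\dots,\ell$, call $\mathrm{Evaluate}(\mathcal Q,p)$ and delete every $P$ with $\widehat D_v(P)>2^{1-p}$. The test *fails* as soon as $\mathcal Q$ is empty. Otherwise it *succeeds* and returns a survivor.

1. Run $\mathrm{Test}(v)$ for $v=1,1-\frac1M,\dots,0$ until the first success, at level $\underline v$. Set $\overline v\leftarrow\min\{1,\underline v+\frac1M\}$.
2. While $\overline v-\underline v>2^{-\ell}$, test the midpoint. It replaces $\underline v$ after a success and $\overline v$ after a failure.
3. Commit to the policy returned by the last successful test.

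---

The second algorithm never descends below the optimal level, and reuses its samples across levels.

---

**Algorithm 4.2** Ordered filters

List the candidates $(v,P)\in\{1,1-\frac1T,\dots,0\}\times\mathcal N$ in a fixed order of non-increasing $v$. Set $\ell:=\lfloor\log_2T\rfloor-1$. Each filter $p=1,\dots,\ell$ keeps its own list $P_1,P_2,\dots$, initially empty, whose sum is denoted by $U$.

For each candidate $(v,P)$ in order, and for $p=1,\dots,\ell$:

1. While $\omega:=\sum_z\frac{P(z)^2}{U(z)+P(z)}>\frac{4^{-p}}{16}$, append $P$ to the list of filter $p$ as a new entry $s$. Play it $L$ times and store the samples $(z_{s,l},Y_{s,l})$, $l=1,\dots,L$.
2. Estimate the values of $P$ by the coordinatewise median, over $l$, of $\sum_s\frac{P(z_{s,l})}{U(z_{s,l})+P(z_{s,l})}Y_{s,l}$.
3. If $\widehat D_v(P)>2^{1-p}$, discard the candidate and move to the next one.

Commit to the first candidate that passes all filters.

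---

The third algorithm works with mixtures, and uses convexity to skip almost all levels.

---

**Algorithm 4.3** Secant descent

**Input:** an integer $\ell\ge1$.

$\mathrm{Bracket}(v)$: set $\mathcal Q\leftarrow\mathcal M$. For $p=1,\dots,\ell$, call $\mathrm{Evaluate}(\mathcal Q,p)$ and let $\widehat F:=\min_{P\in\mathcal Q}\widehat D_v(P)$. If $\widehat F\ge10\cdot2^{-p}$, return $(\frac45\widehat F,\frac65\widehat F)$. Otherwise delete every $P$ with $\widehat D_v(P)>\widehat F+2^{1-p}$. If nothing has been returned after phase $\ell$, commit to a survivor.

Set $v_0:=3$ and $h_0:=1$. For $k=0,1,\dots$:

1. Set $(\underline F_k,\overline F_k)\leftarrow\mathrm{Bracket}(v_k)$.
2. If $k\ge1$, set $h_k:=h_{k-1}\underline F_k/(\overline F_{k-1}-\underline F_k)$.
3. Set $v_{k+1}:=v_k-h_k$.

---

If an estimation error leaves an instruction undefined, the algorithm plays arbitrarily from then on.

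## 4.4. Theoretical Guarantees

This section states the results. The proofs are in Section 4.5.

### 4.4.1. Lower bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all integers $n\ge C\ge128$ and $T\ge1$, there is a tree with at most $n$ signal–action pairs, coverage constant at most $C$, depth $H\le4\log_2n$ and $d\le2\log_2n$, on which every learner satisfies*

$$\max\{R_T,V_T\}\ \ge\ cH\min\Big\{T,\ C^{2/5}T^{3/5},\ (Cn)^{1/4}\sqrt T\Big\}$$

*with probability at least $1/2$ on some instance with one constraint. This holds even if the learner knows the tree, the rewards and a safe policy with margin at least $H/5$.*

The theorem follows from a trade-off between the two metrics.

**Theorem 4.2.** *Let $J\ge16$ be a power of two, $\beta\in[2/J,1/8]$ and $T\ge1$. For every learner on $\mathcal T(J,\beta)$, there is $k$ such that, on $\mathcal I_k$, with probability at least $1/2$,*

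$$R_T>\frac H2\beta^2T\qquad\text{or}\qquad V_T>\frac H{320}\min\big\{\beta T,\sqrt{\beta JT}\big\}.$$

### 4.4.2. Upper bounds

The next two theorems hold on every known tree with coverage constant $C$, for every instance as in Section 2.1, every $T\ge4$ and every $\delta\in(0,1)$. They allow $\rho=0$.

**Theorem 4.3.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For any integer $M\ge1$ and a suitable $\ell$, Algorithm 4.1 attains*

$$V_T\le\widetilde O\big(H\sqrt{MCdT}\big),\qquad R_T\le\widetilde O\big(H\sqrt{MCdT}+HT/M^2\big).$$

*For a suitable $M$, both are $\widetilde O\big(H(Cd)^{2/5}T^{3/5}\big)$.*

*(b) Algorithm 4.2 attains $\max\{R_T,V_T\}\le\widetilde O\big(H(Cn)^{1/4}\sqrt{dT}\big)$.*

Together with the trivial bound $HT$, this matches Theorem 4.1 up to logarithmic factors on trees with $d=O(\log n)$.

**Theorem 4.4.** *For a suitable $\ell$, with probability at least $1-\delta$, Algorithm 4.3 attains weak regret and weak violation $\widetilde O(H\sqrt{CmdT})$. If $\{P_\pi\}$ is convex and each mixture is played through an equivalent policy, the same bound holds for $R_T$ and $V_T$.*

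Theorems 4.1 and 4.4 give the separation. Take $C=128$, $n=T\ge128$ and $m=1$. On the resulting tree, the weak metrics are $\widetilde O(\sqrt T)$ for *every* assignment of rewards and costs admitting a safe policy. On the same tree, every learner has strong regret or strong violation $\Omega(T^{3/5})$ on some instance.

### 4.4.3. Comparison with Pocelli and Bernasconi et al.

Theorems 5.1 and 5.2 of [15] state strong bounds of order $\widetilde O(\sqrt{H^2m|X||A|T/\rho})$. Theorem 4.1 limits their improvement once the protocol is used without perfect recall. For $T\ge n^{5/2}$, a factor $n^{1/4}$ must remain in front of $\sqrt T$, even with $m=1$, $\rho\ge H/5$ and constant coverage. Theorem 4.3 shows that this limit is exact for known trees with $d=O(\log n)$. It does not replace the algorithm of [15], which is designed for unknown transitions and fast updates.

Bernasconi et al. [6] show that, with perfect recall, a known strictly safe policy allows $\widetilde O(\sqrt T)$ regret with no violation. This also fails without perfect recall. By Theorem 4.2 with $J=16$ and $\beta=1/8$, a learner that always guarantees $V_T=0$ with probability $1-\delta$ has $R_T>HT/128$ with probability at least $1/2-\delta$ on some instance.

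## 4.5. Theoretical Analysis

### 4.5.1. Coverage of the hard tree

**Lemma 1.** *The coverage constant of $\mathcal T(J,\beta)$ is at most $64\beta^2J+37$.*

*Proof.* Fix a finite $\mathcal Q\subseteq\mathcal K$, and represent each member as a mixture of policies. For $P\in\mathcal Q$, let $w_j$ be the probability that both words equal $j$, and let $W_i:=\sum_{i\le j<J}w_j$. Then $P(z_i)=\frac12\big(\beta w_i+\frac{1-\beta}JW_{i+1}\big)$, so

$$\frac{W_i}{4J}\le P(z_i)\le\frac12\Big(\beta w_i+\frac{W_i}J\Big).\tag{4.1}$$

Let $\overline W_i$ be the maximum of $W_i$ over $\mathcal Q$. For $s\ge0$, let $I_s:=\{i:4^{-s-1}<\overline W_i\le4^{-s}\}$. If $I_s$ is nonempty, choose $P^s\in\mathcal Q$ attaining $\overline W_i$ at the largest $i\in I_s$. Since $W_i$ is non-increasing in $i$, this member has $W_i>4^{-s-1}$ for all $i\in I_s$.

Give $P^s$ weight $2^{-s-2}$ in $\mu$. These weights total at most $1/2$. By (4.1), for $i\in I_s$,

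$$\mu(z_i)\ge\frac{8^{-s}}{64J}\ge\frac{\overline W_i^{3/2}}{64J}.$$

Hence every $P\in\mathcal Q$ satisfies

$$\sum_i\frac{P(z_i)^2}{\mu(z_i)}\le32J\sum_{i:W_i>0}\frac{\beta^2w_i^2+W_i^2/J^2}{W_i^{3/2}}\le32\beta^2J\sum_{i:W_i>0}\frac{w_i}{\sqrt{W_i}}+32\le64\beta^2J+32,$$

where the last step uses $w_i/\sqrt{W_i}\le2(\sqrt{W_i}-\sqrt{W_{i+1}})$.

It remains to cover the other pairs. They satisfy $P(z)\le u_z$, with $u_z=1/H$ for the $4b$ decision pairs and $u_z=1/2$ for goal, stop and crash. Thus $\sum_zu_z=5/2$. Ignore the pairs to which no member of $\mathcal Q$ gives mass, and let $\mu'$ maximize $\sum_zu_z\ln\mu'(z)$ over $\operatorname{conv}\mathcal Q$. First-order optimality in the direction of $P$ gives

$$\sum_z\frac{P(z)^2}{\mu'(z)}\le\sum_zu_z\frac{P(z)}{\mu'(z)}\le\frac52 .$$

Give $\mu'$ the remaining weight in $\mu$, which is at least $1/2$. These pairs then contribute at most $5$. □

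### 4.5.2. The cost of information

In this subsection, rewards and costs are measured in units of $H/2$. For a policy $\pi$, let $\mathrm{reg}_k(\pi)$ and $\mathrm{vio}_k(\pi)$ be the positive parts of its regret and of its excess cost in $\mathcal I_k$. Let $w_j$ be the probability that both words equal $j$, and let $j^*$ maximize $w_j$. The probability of the outcome $z_k$ is

$$y_k(\pi)=\beta w_k+\frac{1-\beta}J\sum_{k<j<J}w_j .$$

The next lemma shows that a policy can observe $z_k$ in three ways: by playing near $k$, by paying regret, or by paying violation.

**Lemma 2.** *For every policy $\pi$ and every $k\le J/4$:*

*(i) if $j^*=J$, then $\mathrm{reg}_k(\pi)\ge1/5$;*

*(ii) if $j^*\ne J$, then $\mathrm{vio}_k(\pi)\ge\frac\varepsilon2(1-w_k)$;*

*(iii) in both cases,*

$$y_k(\pi)\le\beta w_k+\frac1J\sum_{k<j\le k+\beta J}w_j+\frac2J\Big(\frac{\mathrm{reg}_k(\pi)}\beta+\mathrm{vio}_k(\pi)\Big).$$

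*Proof.* Under a behavioral policy the two words are independent. If their laws are $\xi$ and $\xi'$, then $w_j=\xi_j\xi_j'$, and Cauchy–Schwarz gives $\sum_j\sqrt{w_j}\le1$. The crash probability $\chi:=1-\sum_jw_j$ therefore satisfies

$$\chi\ge\Big(\sum_j\sqrt{w_j}\Big)^2-\sum_jw_j\ge2\sum_{j\ne j^*}\sqrt{w_{j^*}w_j}\ge2\sum_{j\ne j^*}w_j .\tag{4.2}$$

Writing $j$ twice has reward $f_j:=(1-\beta)(J-j+1)/J$ for $j<J$, and $f_J:=0$. By (4.2) and $w_{j^*}+\chi\le1$, the reward of $\pi$ is at most

$$w_{j^*}f_{j^*}+\chi\,\frac{1-\beta}2\le\max\Big\{f_{j^*},\frac{1-\beta}2\Big\}.\tag{4.3}$$

The cost of $\pi$ minus the threshold equals $\varepsilon+\frac12(\chi-w_J)-\Delta y_k(\pi)$. Since $1/J\le\beta/2$, it holds that $\Delta y_k(\pi)\le\varepsilon w_k+\frac\varepsilon2(1-w_k)$. If $j^*\ne J$, then $w_J\le\chi/2$ by (4.2), and so

$$\mathrm{vio}_k(\pi)\ge\frac\varepsilon2(1-w_k)+\frac\chi4 .\tag{4.4}$$

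This proves (ii).

Writing $k$ twice is safe and has reward $f_k>\frac34(1-\beta)$. By (4.4), every safe policy with $w_k<1$ has $j^*=J$. By (4.3), any policy with $j^*=J$ has reward at most $\frac12(1-\beta)$. The optimal reward is therefore $f_k$, and (i) follows from $\frac14(1-\beta)\ge\frac15$.

For (iii), it suffices to show that

$$\sum_{j>k+\beta J}w_j\le\frac{2\,\mathrm{reg}_k(\pi)}\beta+2\,\mathrm{vio}_k(\pi).$$

If $j^*>k+\beta J$, then (4.3) gives $\mathrm{reg}_k(\pi)\ge(1-\beta)\beta\ge\beta/2$, so the right side is at least $1$. Otherwise $j^*\ne J$, and by (4.2) and (4.4) the left side is at most $\chi/2\le2\,\mathrm{vio}_k(\pi)$. □

*Proof of Theorem 4.2.* Let $\mathbb P_k$ be the law of the interaction with $\mathcal I_k$. Let $\mathbb P_0$ be the law when all probes have mean cost $1/2$, with everything else unchanged. The functions $\mathrm{reg}_k$ and $\mathrm{vio}_k$ depend only on the policy, so they can be evaluated under any of these laws. Let $\sigma_k$ be the largest $t\in\{0,\dots,T\}$ such that

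$$\sum_{\tau\le t}\mathrm{reg}_k(\pi_\tau)\le\beta^2T\qquad\text{and}\qquad\sum_{\tau\le t}\mathrm{vio}_k(\pi_\tau)\le\frac{\varepsilon T}8 ,$$

and let $E_k:=\{\sigma_k=T\}$. Since $\frac H2\cdot\frac{\varepsilon T}8=\frac H{320}\min\{\beta T,\sqrt{\beta JT}\}$, it suffices to find $k$ with $\mathbb P_k(E_k)\le1/2$.

*The events $E_k$ are disjoint.* On $E_k$, Lemma 2(i) shows that at most $5\beta^2T\le5T/64$ episodes have $j^*=J$. By Lemma 2(ii), the sum of $1-w_k(\pi_t)$ over the other episodes is at most $T/4$. Hence $\sum_tw_k(\pi_t)>T/2$, which can hold for only one $k$. Consequently,

$$\frac4J\sum_k\mathbb P_0(E_k)\le\frac4J\le\frac14 .\tag{4.5}$$

*Little information is collected up to $\sigma_k$.* Whether $t\le\sigma_k$ is determined once $\pi_t$ is chosen, before episode $t$ is played. Consider the transcript that stops just before episode $\sigma_k+1$ is played, or at the end of the interaction if $\sigma_k=T$. It determines $E_k$. Let $\mathrm{KL}_k$ be the Kullback–Leibler divergence of its law under $\mathbb P_0$ from its law under $\mathbb P_k$.

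The two environments differ only in the cost drawn at the outcome $z_k$. One such draw has divergence $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule gives

$$\mathrm{KL}_k\le4\Delta^2\,\mathbb E_0\sum_{t\le\sigma_k}y_k(\pi_t).$$

Now apply Lemma 2(iii). Each $j$ belongs to at most $\beta J$ of the windows $(k,k+\beta J]$. The first two terms, averaged over $k\le J/4$, thus contribute at most $8\beta/J$ per episode. By the definition of $\sigma_k$, the last term contributes at most $(2\beta T+\varepsilon T/4)/J\le3\beta T/J$ in total. Therefore

$$\frac4J\sum_k\mathrm{KL}_k\le\frac{44\Delta^2\beta T}J\le\frac{44}{400}<\frac18 .$$

By Pinsker's and Jensen's inequalities, the average of $\mathbb P_k(E_k)-\mathbb P_0(E_k)$ is at most $1/4$. With (4.5), some $k$ has $\mathbb P_k(E_k)\le1/2$. □

*Proof of Theorem 4.1.* Let $\kappa\ge1$ be the largest power of two with $128\kappa\le C$, so that $\kappa>C/256$. Define

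$$\beta_0:=\max\big\{(\kappa/T)^{1/5},\sqrt{2\kappa/n}\big\},\qquad\beta:=\min\big\{1/8,\,2^{\lceil\log_2\beta_0\rceil}\big\},\qquad J:=\kappa/\beta^2 .$$

Since $n\ge128\kappa$, it holds that $\sqrt{2\kappa/n}\le\beta$. Thus $J$ is a power of two with $64\le J\le n/2$ and $\beta J\ge8$. The tree $\mathcal T(J,\beta)$ has $J+4\log_2J+2\le2J\le n$ pairs, and $H$ and $d$ are as required. By Lemma 1, its coverage constant is at most $64\kappa+37\le C$.

By Theorem 4.2, on some instance and with probability at least $1/2$,

$$\max\{R_T,V_T\}\ge\frac H{320}\min\big\{\beta^2T,\sqrt{\kappa T/\beta}\big\}.$$

If $\beta_0\le1/8$, then $\beta_0\le\beta<2\beta_0$, and so

$$\beta^2T\ge\kappa^{2/5}T^{3/5},\qquad\sqrt{\kappa T/\beta}\ge\frac1{\sqrt2}\min\Big\{\kappa^{2/5}T^{3/5},\,(\kappa n/2)^{1/4}\sqrt T\Big\}.$$

If $\beta_0>1/8$, then $\kappa>T/8^5$ and $\beta=1/8$, so both terms of the minimum are at least $T/64$. □

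### 4.5.3. High confidence bounds

The following consequence of Hoeffding's inequality is used twice. If $L$ independent estimates each lie in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-L/8}$.

**Lemma 3.** *In each of the three algorithms, with probability at least $1-\delta/2$, every deficit estimated in phase or filter $p$ is within $2^{-p}$ of its true value.*

*Proof.* It suffices to prove this for each of the $m+1$ estimated values.

Consider a call of $\mathrm{Evaluate}(\mathcal Q,p)$, conditionally on the past. By Definition 2, each group average is unbiased and has variance at most $4^{-p}/4$. By Chebyshev's inequality, it is within $2^{-p}$ of its mean with probability at least $3/4$. There are at most $T$ calls, so a union bound settles Algorithms 4.1 and 4.3.

For Algorithm 4.2, give each filter its own independent source of randomness. Consider the extended run that processes every candidate, never commits and has no time limit. It is finite, because $\omega\le1/(N+1)$ once $P$ has been appended $N$ times. The actual run agrees with it until it commits or halts.

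In the extended run, the sequence of candidates reaching filter $p$ is determined by the samples of filters $1,\dots,p-1$. This sequence determines the list of filter $p$ and its length at every estimate, since $\omega$ does not involve samples. Conditionally on the earlier filters, the samples of filter $p$ are therefore independent, with $z_{s,l}\sim P_s$.

Under this conditioning, for $f\in\{r,g_1,\dots,g_m\}$, the corresponding coordinate of the sum in step 2 has mean

$$\sum_z\frac{U(z)P(z)}{U(z)+P(z)}f(z),$$

which differs from $\langle P,f\rangle$ by at most $\omega$. Its variance is at most

$$\sum_z\frac{U(z)P(z)^2}{(U(z)+P(z))^2}\le\omega\le\frac{4^{-p}}{16}.$$

The bias is thus at most $2^{-p}/2$, and the deviation from the mean is at most $2^{-p}/2$ with probability at least $3/4$. A union bound over at most $(T+1)|\mathcal N|\ell(m+1)$ medians concludes the proof. □

The remaining proofs take place on the event of Lemma 3. They also use the fact that $\mathrm{Evaluate}(\mathcal Q,p)$ lasts at most $5CL4^p$ episodes.

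### 4.5.4. Strong regret and violation

*Proof of Theorem 4.3(a).* If $\sqrt{MCL/T}>1/2$, the bounds in terms of $M$ follow from $R_T,V_T\le HT$. Otherwise choose $\ell\ge1$ such that $\eta:=2^{-\ell}$ lies in $[\sqrt{MCL/T},2\sqrt{MCL/T})$. In particular, $\eta\ge1/T$.

If $v\le v^*$, the rounded optimal policy has deficit at most $1/T$ and is never deleted. Hence a test can fail only if $v>v^*$.

A survivor of phase $p$ has deficit at most $3\cdot2^{-p}$. Every policy played in phase $p$ therefore has deficit at most $6\cdot2^{-p}$, which is trivially true for $p=1$. Summing over phases, a test lasts at most $7CL/\eta^2$ episodes, and its positive deficits total at most $60CL/\eta$.

Step 1 succeeds at the latest at $v=0$. From then on, $v^*\le\overline v\le\underline v+1/M$. Step 2 makes at most $\ell$ tests. There are thus at most $M+1+\ell$ tests in all. At most $\ell+1$ of them have $v<v^*$, and these have $v^*-v\le1/M$. The committed policy has $D_{\underline v}\le3\eta$, and at that point $v^*\le\underline v+\eta$. It follows that

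$$\frac{V_T}H\le\frac{60(M+1+\ell)CL}\eta+3\eta T,$$

$$\frac{R_T}H\le\frac{60(M+1+\ell)CL}\eta+4\eta T+\frac{7(\ell+1)CL}{M\eta^2}.$$

Substituting $\eta$ gives the first claim. For the second, take $M=\lceil(T/(CL))^{1/5}\rceil$ if $T\ge CL$. If $T<CL$, the trivial bound suffices, because $T\le(CL)^{2/5}T^{3/5}$. □

*Proof of Theorem 4.3(b).* Let $\overline P(z):=\max_{P\in\mathcal N}P(z)$ and $S:=\sum_z\overline P(z)$. Definition 2 applied to $\mathcal N$ gives a distribution $\mu$ with $\overline P(z)^2\le C\mu(z)$ for every $z$. Hence

$$S\le\sqrt C\sum_z\sqrt{\mu(z)}\le\sqrt{Cn}.\tag{4.6}$$

At level $\lceil Tv^*\rceil/T$, the rounded optimal policy has deficit at most $2/T\le2^{-\ell}$, so this candidate passes all filters if it is reached. Every candidate that is played therefore has $v\ge v^*$. A candidate played in filter $p$ has deficit at most $6\cdot2^{-p}$. The committed candidate has deficit at most $3\cdot2^{-\ell}\le12/T$.

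It remains to count the episodes of each filter. For numbers $e_1,\dots,e_N\in[0,1]$ with partial sums $G_s$, it holds that $e_s/G_s\le2/(1+G_s)$, and hence

$$\sum_{s\le N}\frac{e_s^2}{G_s}\le2\sum_{s\le N}\frac{e_s}{1+G_s}\le2\ln(1+N).$$

Suppose that filter $p$ receives $N\le T$ entries in the actual run. Apply this inequality to $e_s=P_s(z)/\overline P(z)$ for each $z$ with $\overline P(z)>0$. The rule in step 1 gives

$$N\,\frac{4^{-p}}{16}\le\sum_{s\le N}\sum_z\frac{P_s(z)^2}{P_1(z)+\dots+P_s(z)}\le2S\ln(1+T).$$

The filter thus plays $T_p\le B4^p$ episodes, where $B:=32SL\ln(1+T)$. Equivalently, $2^{-p}T_p\le\sqrt{BT_p}$. By Cauchy–Schwarz,

$$\frac{\max\{R_T,V_T\}}H\le12+6\sum_{p\le\ell}\sqrt{BT_p}\le12+6\sqrt{\ell BT},$$

and (4.6) concludes the proof. □

### 4.5.5. Weak regret and violation

*Proof of Theorem 4.4.* If $\sqrt{CL/T}>1/2$, the claim is trivial. Otherwise choose $\eta=2^{-\ell}$ in $[\sqrt{CL/T},2\sqrt{CL/T})$, so that $\eta\ge2/T$. Let

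$$F(v):=\min_{P\in\mathcal K}D_v(P).$$

Since $D_v(P)$ is jointly convex and $\mathcal K$ is convex, $F$ is convex. Moreover, $F(v^*)\le0$.

*One call of Bracket.* A minimizer of $D_v$ over $\mathcal M$ is never deleted. In phase $p$, it follows that $|\widehat F-F(v)|\le2^{-p}+2/T\le2^{1-p}$. A returned pair therefore satisfies

$$8\eta\le\underline F\le F(v)\le\overline F=\tfrac32\underline F .$$

A survivor of phase $p$ has deficit at most $13\cdot2^{-p}$. For $v\le3$, every mixture played in phase $p$ thus has deficit at most $26\cdot2^{-p}$. The positive deficits of one call total at most $260CL/\eta$, and a committed mixture has deficit at most $13\eta$.

*The levels stay above the optimum.* This holds for $v_0=3$ and $v_1=2$. Suppose that $v^*\le v_k<v_{k-1}$ and that $\mathrm{Bracket}(v_k)$ returns. Since $F(v_k)>0$, the gap $\gamma:=v_k-v^*$ is positive. Convexity and $F(v^*)\le0$ give

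$$\underline F_k\le F(v_k)\le\frac\gamma{\gamma+h_{k-1}}F(v_{k-1})\le\frac\gamma{\gamma+h_{k-1}}\overline F_{k-1}.$$

Thus $\theta_k:=\underline F_k/\overline F_{k-1}$ lies in $(0,1)$, and $0<h_k\le\gamma\le2$. In particular, $v^*\le v_{k+1}<v_k$.

*There are few levels.* As in [3],

$$\frac{h_k}{h_{k-1}}=\frac{\theta_k}{1-\theta_k}\ge4\theta_k^2=\frac{16}9\Big(\frac{\underline F_k}{\underline F_{k-1}}\Big)^2 .$$

Multiplying these inequalities, and using $\underline F_0\le3$ and $\underline F_k\ge8\eta$, gives $2\ge h_k\ge(16/9)^k(8\eta/3)^2$. Hence there are $O(\ell)$ calls.

The strong metrics, evaluated at the selected mixtures, are therefore $O(H\ell CL/\eta+H\eta T)=\widetilde O(H\sqrt{CmdT})$. This proves the claim for convex $\{P_\pi\}$.

In general, $\pi_t$ is drawn from the selected mixture, so its reward and costs differ from those of the mixture by martingale differences bounded by $H$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, all $m+1$ sums of these differences are at most $H\sqrt{2T\ln(4(m+1)/\delta)}$ in absolute value. This proves the bound on the weak metrics. □

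# 5 | Conclusions and future developments

## 5.1. Conclusions

Forbidding cancellations can have a polynomial statistical cost. On known trees with logarithmic depth, logarithmically many policy parameters and a fixed number of constraints, the weak metrics are $\widetilde O(\sqrt{CT})$. The strong metrics obey the same bound when the attainable occupancies form a convex set. Without convexity, their worst-case order for $C\ge128$ is $\min\{T,C^{2/5}T^{3/5},(Cn)^{1/4}\sqrt T\}$ up to logarithmic factors, even when a policy with a large safety margin is known.

## 5.2. Future Developments

Three questions remain open. The first is the optimal dependence on $d$ when it is large. The second is whether a similar separation holds when every hidden state carries its own unrelated rewards and costs, since the weak upper bound on the hard tree uses the fact that they are shared through the signals. The third is which part of the upper bounds survives when the transitions and emissions must also be learned.
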